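# The Cost of Group Selection: A Lower Bound for Every Design with p ≥ 2n and a Pruned Posterior Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Ghosh (2015) showed that under an orthogonal design the spike and slab posterior median selects groups correctly without giving up the optimal estimation rate. We ask whether any estimator can do both, uniformly over the coefficients, in high dimensions. Suppose there are $p\ge 2n$ predictors in normalized groups of size $m$, and at most $s\le n/m$ groups are active. For every such design and $k+1\le s/36$, an estimator that selects at most $k$ null groups has worst-case squared error at least of order
$$\frac{\sigma^2sm}{n}\left(1+\frac{s^2}{n\sqrt m\,(k+1)\log^3 s}\right).$$
Avoiding false positives therefore costs a polynomial factor once $s$ is polynomially larger than $n^{1/2}m^{1/4}$. For known $s$ and $\sigma$, a pruned posterior median attains this bound up to logarithmic factors in two settings. The first allows growing groups and covers most standard Gaussian designs with $p=O(n)$ and $sm^2\log p\le cn$. The second has bounded groups and $s\log p\le cn$, and covers all designs satisfying a standard restricted eigenvalue inequality.

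## 1 Introduction

A sparse estimator of grouped regression coefficients is usually given two jobs:

- The groups that it keeps are reported as findings, such as relevant factors or pathways, so few of them should be null.
- Its nonzero values are used for estimation and prediction, so its error should be close to the minimax rate.

We study whether these jobs are compatible in the model
$$Y=\sum_{g=1}^G X_g\beta_g+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I_n),\tag{1}$$
where each $X_g$ is a fixed $n\times m$ matrix and $p=Gm$.

Xu and Ghosh (2015) made this compatibility their main argument for the posterior median. For orthogonal designs and fixed coefficients, they proved that the group lasso of Yuan and Lin (2006) loses the $\sqrt n$ rate when it is tuned to select consistently. The coordinatewise median of a spike and slab posterior, whose thresholding behavior was studied by Johnstone and Silverman (2004), keeps that rate. This suggests that the conflict is a defect of the penalty, which a better estimator removes.

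In high dimensions, the known positive results need further assumptions. They require the nonzero coefficients to be large, or the design to satisfy a coherence condition (Lounici, 2008; Lounici et al., 2011), or the coefficients to be fixed before a random design is drawn (Wainwright, 2009). Under eigenvalue conditions alone, the thresholded lasso is guaranteed $O(s)$ false positives (van de Geer et al., 2011).

Several negative results are also known. Yang (2005) and Leeb and Pötscher (2008) showed in fixed dimension that consistent selection is incompatible with the minimax rate. The closest work to ours is Song and Cheng (2018). For normal means, and for risk averaged over a standard Gaussian design, they proved that excluding false positives raises the rate from $s\log(p/s)/n$ to $s\log(p)/n$. This is at most a logarithmic loss.

A barrier near $s=\sqrt n$ has appeared in two related problems without groups. Cai and Guo (2017) found it for confidence intervals under a random design with unknown covariance. Chen et al. (2026) found it for sup-norm recovery and variable selection under a Gaussian design, when an adversary chooses both the signal and the noise after seeing the design.

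We show that with ordinary Gaussian noise, the conflict between selection and estimation becomes polynomial for *every* estimator and *every* normalized design with $p\ge2n$. Up to logarithms, an estimator allowed $k$ false groups loses a factor of at least
$$1+\frac{s^2}{n\sqrt m\,(k+1)}\tag{2}$$
relative to the rate $\sigma^2sm/n$, provided $sm\le n$ and $k+1\le s/36$. We then attain (2), up to logarithms, by deleting groups from the posterior median. This is done for bounded $m$ under a restricted eigenvalue inequality with $s\log p\le cn$. It is also done for growing $m$ on typical Gaussian designs with $p=O(n)$ and $sm^2\log p\le cn$.

Both halves of the argument have to treat many groups at once. A lower bound for one group does not give (2), since different groups might be hard at different parameter values. We construct one prior under which a constant fraction of $s$ strong groups are all in doubt. Likewise, the usual worst-case bias bound gives too high a power of $m$ in the upper bound. We obtain $\sqrt m$ by estimating a separate bias bound for each set of selected groups.

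Section 2 proves the lower bound and applies it to median thresholding. Section 3 introduces the pruned posterior median and proves the upper bounds. Section 4 is a short discussion, and two supporting proofs are in the appendices.

## 2 Limits of Simultaneous Selection and Estimation

### 2.1 Problem Formulation

Throughout, $\sigma$ is known and
$$p\ge 2n,\qquad sm\le n,\qquad \|X_g\|\le2\sqrt n\quad(g=1,\dots,G).\tag{3}$$
Here $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. Let $\Theta_s$ be the set of vectors with at most $s$ nonzero groups. The number of false groups of an estimator $\tilde\beta$ is
$$F=\#\{g:\tilde\beta_g\ne0,\ \beta_g=0\}.$$
Define $R_k(X,s)$ as the infimum of all $R$ for which some estimator satisfies
$$P_\beta\left(F\le k,\ \|\tilde\beta-\beta\|^2\le R\right)\ge\tfrac34\qquad\text{for all }\beta\in\Theta_s,\tag{4}$$
with $\inf\emptyset=\infty$. The estimator may be randomized and may depend on $X,s,k$ and $\sigma$. For comparison, under an orthogonal design, thresholding each group achieves (4) with $k=0$ and $R$ of order $\sigma^2s(m+\log G)/n$.

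In proofs we put $A=X/\sqrt n$, $\theta=\sqrt n\beta/\sigma$ and $y=Y/\sigma$, so that
$$y=A\theta+z,\qquad z\sim N_n(0,I_n).$$
Index sets are sets of groups, and $P_S$ is the projection onto the column space of $A_S$. We write $L=\log p$. Positive constants $c,C$ may change from line to line, and are absolute unless a dependence is stated.

### 2.2 Spike and Slab Priors that Imitate a Shift

Our first lemma gives a spike and slab distribution on $\mathbb R^m$ with the following property. When it is observed in Gaussian noise, any small shift of it is almost indistinguishable from another spike and slab distribution.

The proof uses moment matching, in the tradition of Lepski et al. (1999) and Cai and Low (2011). The use of sparse contamination to hide a scalar shift appears in Cai and Jin (2010) and Kotekal and Gao (2024). Here one reference distribution must serve for all lengths and directions of the shift, with the right dependence on $m$.

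**Lemma 1.** *Let $u>0$ and let $J\ge2$ be an integer. There is a random vector $\xi\in\mathbb R^m$ with $P(\xi\neq0)\le u$ such that, for every $d\in\mathbb R^m$, some random vector $\xi^d$ satisfies*
$$P(\xi^d\ne0)\le 2u+\frac{CJ^3\sqrt m\,\|d\|^2}{u},\qquad \mathrm{TV}\left(\xi^d+\zeta,\ \xi+d+\zeta\right)\le4u\,2^{-J}.$$
*Here $\zeta\sim N_m(0,I_m)$ is independent noise, and TV is the total variation distance between the laws.*

*Proof.* Put $t_0=m^{-1/4}/4$. Let $Z\sim N_m(0,I_m)$, and let $U$ be independent of $Z$ with the arcsine law on $[-1,1]$. Let $\nu$ be $u$ times the law of $t_0UZ$, and let $\xi$ be compound Poisson with intensity measure $\nu$. Then $P(\xi\ne0)\le u$. For $d=0$ take $\xi^d=\xi$.

Now fix $d\ne0$. Let $Z'$ have the law of $Z$ conditioned on $d^TZ>0$. For $x\in[-1,1]$, let $\kappa_x$ be the law of $xt_0Z'$. Since $U$ is symmetric, $\nu=u\,E\kappa_U$ whatever the direction of $d$.

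*Step 1: a power series.* Let $\phi$ be the density of $\zeta$. The generating function of the Hermite polynomials gives
$$\phi(y-xw)=\phi(y)\sum_{l\ge0}x^lH_l(y;w),\qquad \int H_l(y;w)H_l(y;w')\phi(y)\,dy=\frac{(w^Tw')^l}{l!}.$$
Average over $w=t_0Z'$. This can be done term by term in $L^1$, because $\sum_lE\|w\|^l/\sqrt{l!}\le\sqrt2\,Ee^{\|w\|^2}<\infty$. We obtain
$$\kappa_x*\phi=\sum_{l\ge0}x^lf_l,\qquad f_0=\phi,\qquad f_1=-t_0\sqrt{2/\pi}\ \frac{d^T\nabla\phi}{\|d\|}.$$
The density of $Z'$ is at most twice that of $Z$. Let $w'$ and $\tilde Z$ be independent copies of $w$ and $Z$. By the Cauchy–Schwarz inequality,
$$\|f_l\|_{L^1}^2\le\frac{E(w^Tw')^l}{l!}\le4^{1-l}Ee^{4t_0^2|Z^T\tilde Z|}\le8\cdot4^{-l}\left(1-\frac1{16m}\right)^{-m/2}.$$
Hence $\|f_l\|_{L^1}\le4\cdot2^{-l}$.

*Step 2: matching moments.* Let $T_j$ be the Chebyshev polynomials. For $0\le a\le1/2$ define
$$\rho_a(x)=2\sum_{j=1}^J\{T_j(a)-T_j(0)-aT_j'(0)\}\,T_j(x).$$
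By orthogonality, $E[\rho_a(U)P(U)]=P(a)-P(0)-aP'(0)$ for every polynomial $P$ of degree at most $J$. Since $|T_j''|\le Cj^2$ on $[-1/2,1/2]$, we have $|\rho_a|\le C_0J^3a^2$ on $[-1,1]$ for some $C_0\ge1$. Set
$$\gamma=\frac{\|d\|}{t_0\sqrt{2/\pi}},\qquad \mu=u+\frac{C_0J^3\gamma^2}{u},\qquad a=\frac\gamma\mu .$$
Then $\mu\ge2\gamma$, so $a\le1/2$. Also $\mu a^2\le u$ and $\mu|\rho_a|\le u$. Therefore
$$\nu^d=E\left[\{u-\mu\rho_a(U)\}\kappa_U\right]+\mu\kappa_a$$
is a nonnegative measure of mass $u+\mu$. Let $\xi^d$ be compound Poisson with intensity $\nu^d$. The first claim follows from $\gamma^2=8\pi\sqrt m\|d\|^2$.

*Step 3: comparing the laws.* For $0\le r\le1$, let $\Lambda_r$ be the compound Poisson law with intensity $r\nu^d+(1-r)\nu$, shifted by $(1-r)d$. The $L^1$ derivative of $r\mapsto\Lambda_r*\phi$ is $\Lambda_r*f$, where
$$f=(\nu^d-\nu)*\phi-\mu\phi+d^T\nabla\phi .$$
Since $d^T\nabla\phi=-\mu af_1$, Step 2 cancels all terms of degree at most $J$:
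$$f=\mu\sum_{l>J}\left\{a^l-E[\rho_a(U)U^l]\right\}f_l .$$
Thus $\|f\|_{L^1}\le2u\sum_{l>J}4\cdot2^{-l}=8u2^{-J}$. Integrating over $r$ and dividing by two proves the second claim. ∎

### 2.3 A Lower Bound for Every Design

The only geometric fact we need is that many groups contain a direction which a common set of other groups can reproduce.

**Lemma 2.** *Under (3), there is a set $B$ of $b=\lfloor 3n/(2m)\rfloor$ groups with the following property. For at least $n/(18m)$ groups $g\notin B$, there are vectors $v_g\in\mathbb R^m$ and $w_g\in\mathbb R^{bm}$ with*
$$A_gv_g=A_Bw_g,\qquad\|v_g\|=1,\qquad\|w_g\|^2\le3 .$$

*Proof.* Choose $B$ uniformly among sets of size $b$, and then $g\notin B$ uniformly. Let $H$ be the orthogonal projection onto the row space of $A_{B\cup\{g\}}$. Let $\alpha$ be the smallest eigenvalue of its diagonal block $H_{gg}$, with unit eigenvector $v_g$.

Given $B\cup\{g\}$, the group $g$ is uniform on this set, and $\operatorname{tr}H\le n$. Hence $E\alpha\le n/\{m(b+1)\}\le2/3$, and $P(\alpha\le3/4)\ge1/9$. So for some $B$, at least $(G-b)/9\ge n/(18m)$ groups have $\alpha\le3/4$.

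For such a group, $A_{B\cup\{g\}}H=A_{B\cup\{g\}}$ gives $(1-\alpha)A_gv_g=A_BH_{Bg}v_g$. Moreover, $H^2=H$ gives $\|H_{Bg}v_g\|^2=\alpha-\alpha^2$. Thus $w_g=H_{Bg}v_g/(1-\alpha)$ has squared norm $\alpha/(1-\alpha)\le3$. ∎

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every design satisfying (3) and every integer $k\ge0$ with $k+1\le s/36$,*
$$R_k(X,s)\ \ge\ c\,\frac{\sigma^2sm}{n}\left(1+\frac{s^2}{n\sqrt m\,(k+1)\log^3s}\right).$$

*Proof.* Replacing $(A,\theta)$ by $(A/2,2\theta)$, we may assume that $\|A_g\|\le1$. Suppose that $\tilde\theta$ satisfies (4) on the $\theta$ scale with bound $R$. We prove the two terms separately.

For the first term, fix a set $S$ of $s$ groups. Since $\operatorname{tr}(A_S^TA_S)\le sm$, there are $N\ge sm/2$ orthonormal eigenvectors of $A_S^TA_S$ with eigenvalues at most 2. Under the standard normal prior on their span, the posterior covariance on that span is at least $I/3$. Anderson's inequality gives $3/4\le P(\chi^2_N\le3R)$, so $R\ge csm$.

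For the second term, put $t=2k+1$ and $q=\lfloor s/(18t)\rfloor\ge1$. Then $qt\le s/18\le n/(18m)$ and $q(k+1)\ge s/72$. Choose disjoint sets $T_1,\dots,T_q$, each consisting of $t$ of the groups supplied by Lemma 2. By averaging over signs, we may change the signs of the pairs $(v_g,w_g)$ so that $\|\sum_{g\in T_i}w_g\|^2\le3t$ for every $i$. For a small constant $c_0$, let
$$\tau^2=\frac{c_0s^2\sqrt m}{nt\log^3s},\qquad d^i=\tau\sum_{g\in T_i}w_g .$$
Let $\theta^*$ have blocks $\tau v_g$ on $T_1\cup\dots\cup T_q$ and zero blocks elsewhere. Let $\theta^{*i}$ be $\theta^*$ with the blocks in $T_i$ set to zero. By construction,
$$A\theta^*=A\theta^{*i}+A_Bd^i.\tag{5}$$

Apply Lemma 1 independently to each group in $B$, with $u=s/(800b)$ and $J=\lceil\log_2s\rceil$. The reference distribution gives a random vector $\Xi^0$ supported on $B$. Using the blocks of $d^i$ as shifts gives a random vector $\Xi^i$ supported on $B$. Each of these has an expected number of nonzero groups at most
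$$2ub+\frac{CJ^3\sqrt m\cdot3t\tau^2}{u}\le\frac s{400}+Cc_0s\le\frac s{200}.$$
Let $P_0$ be the joint law of $(\theta,y)$ when $\theta=\theta^*+\Xi^0$, and let $P_i$ be the joint law when $\theta=\theta^{*i}+\Xi^i$. By Markov's inequality, $\theta\in\Theta_s$ with probability at least $0.99$ under each law.

We next compare the laws of $y$. For any $h\in B$, write $z=A_h\zeta+z'$, where $\zeta\sim N_m(0,I_m)$ and $z'\sim N_n(0,I_n-A_hA_h^T)$ are independent. By Lemma 1, replacing the block $\Xi^i_h$ by $\Xi^0_h+d^i_h$ changes the law of $y$ by at most $4u2^{-J}$ in total variation. Replace the blocks one at a time and use (5). The laws of $y$ under $P_0$ and $P_i$ are then within $4ub2^{-J}\le0.01$.

Let $\mathcal E_i$ be the event that $\tilde\theta$ selects at most $k$ groups of $T_i$. All groups of $T_i$ are null under $P_i$, so $P_i(\mathcal E_i)\ge0.74$. Since $\mathcal E_i$ depends only on $\tilde\theta$, it follows that $P_0(\mathcal E_i)\ge0.73$.

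The event $\mathcal E=\{\|\tilde\theta-\theta\|^2\le R\}$ has $P_0(\mathcal E)\ge0.74$. Under $P_0$, the squared error on $T_i$ is at least $(k+1)\tau^2$ whenever $\mathcal E_i$ occurs. Hence
$$R\ge E_0\left[\|\tilde\theta-\theta\|^21_{\mathcal E}\right]\ge(k+1)\tau^2\sum_{i=1}^qP_0(\mathcal E\cap\mathcal E_i)\ge\frac{0.47\,s\tau^2}{72}.$$
Multiplying the two bounds on $R$ by a constant times $\sigma^2/n$ completes the proof. ∎

*Remark 1.* Suppose that for some $\kappa>0$,
$$\|A\Delta\|\ge\kappa\|\Delta\|\qquad\text{for all }\Delta\in\Theta_{2s}.\tag{6}$$
On the event $F\le k$ the estimation error belongs to $\Theta_{2s}$. Theorem 3 therefore also holds for the prediction loss $\|X(\tilde\beta-\beta)\|^2/n$, with an extra factor $\kappa^2$.

### 2.4 Consequences for Posterior Median Thresholding

We use the Bayesian group lasso prior with spike and slab of Xu and Ghosh (2015):
$$\beta_g\mid\pi_0\ \overset{ind}{\sim}\ \pi_0\delta_0+(1-\pi_0)\,\text{M-Laplace}(0,\sigma/\lambda),\qquad\pi_0\sim\text{Beta}(1,1).$$
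The slab density is proportional to $\exp(-\lambda\|\beta_g\|/\sigma)$. We fix any $\lambda\in[1,\sqrt n]$ and condition the prior on $\Theta_s$. Let $\hat\beta$ be the coordinatewise posterior median, and let $\hat\theta=\sqrt n\hat\beta/\sigma$.

**Lemma 4.** *Assume (3) and (6). Then $\hat\theta$ has at most $2s$ nonzero groups. For every $\theta\in\Theta_s$, we have $\|\hat\theta-\theta\|^2\le CsmL$ with probability at least $1-p^{-3}$, where $C$ depends only on $\kappa$.*

This is a simple form of the contraction results of Castillo et al. (2015) and Ning et al. (2020). A proof is given in Appendix A.

**Corollary 5.** *Assume (3) and (6). There is $c>0$, depending only on $\kappa$, such that if*
$$k+1\le\frac{c\,s^2}{n\sqrt m\,\log^3(2s)\log p},$$
*then for some $\beta\in\Theta_s$ the posterior median selects more than $k$ null groups with probability at least $1/5$.*

*Proof.* For small $c$ the condition implies $k+1\le s/36$, and hence $p\ge72$. If the conclusion failed, Lemma 4 would give $R_k(X,s)\le C\sigma^2smL/n$. This contradicts Theorem 3 when $c$ is small. ∎

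*Remark 2.* The same proof applies to any estimator with the error bound of Lemma 4. The conflict can even exclude consistency. Let $m$, $\sigma$ and $\kappa$ be fixed, with $n^{2/3}\log n\ll s\ll n/\log p$. Then the posterior median is uniformly consistent on $\Theta_s$, whereas $R_0(X,s)\to\infty$.

## 3 Pruned Posterior Median (PPM)

### 3.1 Construction

Fix $0\le k<s$ and now put $t=k+1$. We split the data by adding noise. If $z_1,z_2,z_3$ are independent standard normal vectors with average $\bar z$, then the vectors $y^{(i)}=y+\sqrt3(z_i-\bar z)$ are independent $N_n(A\theta,3I_n)$. Replacing $\sigma$ by $\sqrt3\sigma$ affects only constants, so we treat them as three independent copies of $y$. The posterior median $\hat\theta$ is computed from $y^{(1)}$.

For each set $T$ of $t$ groups selected by $\hat\theta$, let $v_T=\hat\theta_T/\|\hat\theta_T\|$, extended by zeros. We will construct an estimate $\hat\psi_T$ and a margin $\eta_T$ such that
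$$|\hat\psi_T-v_T^T\theta|\le\eta_T\qquad\text{for all such }T.\tag{7}$$
Call $T$ *doubtful* if $|\hat\psi_T|\le\eta_T$. Choose a maximal family $T_1,\dots,T_q$ of disjoint doubtful sets, so that $q\le2s/t$. The *pruned posterior median* $\tilde\theta$ is $\hat\theta$ with these groups set to zero. Bounding false discoveries by testing sets of hypotheses is an idea from closed testing (Goeman and Solari, 2011).

**Lemma 6.** *If (7) holds, then $\tilde\theta$ has $F\le k$ and*
$$\|\tilde\theta-\theta\|^2\le8\|\hat\theta-\theta\|^2+8\sum_{i=1}^q\eta_{T_i}^2 .$$

*Proof.* By (7), any $t$ selected null groups form a doubtful set. By maximality, at most $k$ null groups survive.

If $T$ is doubtful, then $|v_T^T\theta|\le2\eta_T$. Thus $\|\hat\theta_T\|=v_T^T\hat\theta\le2\eta_T+\|\hat\theta_T-\theta_T\|$, and so $\|\theta_T\|\le2\eta_T+2\|\hat\theta_T-\theta_T\|$. Square this, sum over the deleted sets, and add the error on the remaining groups. ∎

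In the next two proofs, each of a fixed number of noise bounds is taken to hold with probability at least $1-p^{-3}$. We work on their intersection.

### 3.2 Groups of Bounded Size

For small groups a deterministic margin suffices. Assume that
$$\|\Delta\|\le K\left(\|A\Delta\|+\sqrt{L/n}\,\|\Delta\|_1\right)\qquad\text{for all }\Delta\in\mathbb R^p.\tag{8}$$
Raskutti et al. (2010, Theorem 1) show that (8) holds with probability at least $1-Ce^{-cn}$ when the rows of $X$ are independent $N_p(0,\Sigma)$. The constant $K$ then depends only on a positive lower bound for the eigenvalues of $\Sigma$ and an upper bound for its diagonal.

**Theorem 7.** *Assume (3), (8) and $smL\le cn$. For $0\le k<s$, there is a PPM such that for every $\beta\in\Theta_s$, with probability at least $1-1/p$,*
$$F\le k,\qquad\|\tilde\beta-\beta\|^2\le CL^2\,\frac{\sigma^2sm}{n}\left(1+\frac{s^2m}{n(k+1)}\right).$$
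*The constants $c,C$ depend only on $K$.*

*Proof.* For small $c$, (8) implies (6) with $\kappa=1/(2K)$, so Lemma 4 applies. The right side of (8) is the support function of the compact convex set
$$\left\{A^T\alpha+\gamma:\ \|\alpha\|\le K,\ \|\gamma\|_\infty\le K\sqrt{L/n}\right\}.$$
This set therefore contains the unit ball, and we can write $v_T=A^T\alpha_T+\gamma_T$ in this form. Following the debiasing method of Zhang and Zhang (2014) and Javanmard and Montanari (2014), put
$$\hat\psi_T=\alpha_T^Ty^{(2)}+\gamma_T^T\hat\theta .$$
Its error is $\alpha_T^Tz^{(2)}+\gamma_T^T(\hat\theta-\theta)$. Given $y^{(1)}$, a union bound over at most $p^t$ sets bounds the first term by $C\sqrt{tL}$. Lemma 4 gives $\|\hat\theta-\theta\|_1\le Csm\sqrt L$. Hence (7) holds with $\eta_T^2=C(tL+s^2m^2L^2/n)$, and Lemma 6 gives the result. ∎

For bounded $m$, this matches Theorem 3 up to logarithms, for any $p\ge2n$.

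### 3.3 Groups of Growing Size

When $m$ grows, the second terms of Theorems 3 and 7 differ by a factor $m^{3/2}$. We now show that the lower bound gives the correct power of $m$.

**Theorem 8.** *Fix $D\ge2$. There are constants $c,C$ depending only on $D$ with the following property. Let $2n\le p\le Dn$ and $sm^2L\le cn$, and let $X$ have independent standard normal entries. With probability at least $1-1/p$, the realized design satisfies (3) and admits, for each $0\le k<s$, a PPM such that for every $\beta\in\Theta_s$,*
$$P_\beta\left\{F\le k,\ \ \|\tilde\beta-\beta\|^2\le CL^2\,\frac{\sigma^2sm}{n}\left(1+\frac{s^2}{n\sqrt m\,(k+1)}\right)\right\}\ge1-\frac1p .$$

The proof uses three properties of the design. Appendix B shows that they hold together with probability at least $1-1/p$.

- **(D1)** $\|A\|\le C$.
- **(D2)** $\|A_S^TA_S-I\|\le\delta$ whenever $|S|\le5s$, where $\delta=C\sqrt{smL/n}\le1/2$.
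- **(D3)** Let $\omega_q=C_1\sqrt{(q+mL)/n}$, for a suitable constant $C_1$. For any $q,t\geq1$, take disjoint sets $T_1,\dots,T_q$ of size $t$ and unit vectors $v_i$ supported on $T_i$. Then $V=(v_1,\dots,v_q)$ satisfies
$$\sum_{h\notin T_1\cup\dots\cup T_q}\left(\|A_h^TAV\|-\omega_q\right)_+^2\le\frac{CqtmL}{n}.$$

We also use the following consequence of Laurent and Massart (2000, Lemma 1). If $M$ has rank at most $N$ and $a>0$, then with probability at least $1-2e^{-a}$,
$$\left|\,\|Mz\|^2-\|M\|_F^2\right|\le2\|M\|^2\left(\sqrt{Na}+a\right).\tag{9}$$

*Proof of Theorem 8.* Fix a design satisfying (D1)–(D3). Property (D2) gives (3) and (6) with $\kappa=1/2$, so Lemma 4 applies.

*Step 1: a model that omits little signal.* Let $S_1$ maximize $\|P_Sy^{(1)}\|$ over sets of exactly $s$ groups. Write $r_S=(I-P_S)A\theta$. Comparing $S_1$ with a set $S_0$ of size $s$ that contains the support of $\theta$ gives
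$$\|r_{S_1}\|^2\le-2r_{S_1}^Tz^{(1)}+\|P_{S_1}z^{(1)}\|^2-\|P_{S_0}z^{(1)}\|^2 .$$
All these projections have rank $sm$. A union bound and (9) show that, simultaneously for $|S|=s$,
$$|r_S^Tz^{(1)}|\le C\|r_S\|\sqrt{sL},\qquad\left|\,\|P_Sz^{(1)}\|^2-sm\right|\le Cs\sqrt m\,L .$$
Put $Q=I-P_{S_1}$, $r=QA\theta$ and $x=A^Tr$. The terms $sm$ cancel, and (D1) yields
$$\|r\|^2+\|x\|^2\le Cs\sqrt m\,L.\tag{10}$$

*Step 2: adding the largest residual groups.* Let $S_2$ consist of the $s$ groups with the largest values of $\|A_h^TQy^{(2)}\|$. By (9), $\max_h\|A_h^TQz^{(2)}\|\le C\sqrt{mL}$. Hence
$$\max_{h\notin S_2}\|x_h\|\le\|x\|/\sqrt s+C\sqrt{mL}\le C\sqrt{mL}.\tag{11}$$
From now on let $S$ be the union of $S_1$, $S_2$ and the support of $\hat\theta$, so that $|S|\le4s$. Let $W$ be the set of active groups of $\theta$ outside $S$.

We have $r=A\Delta$ for some $\Delta\in\Theta_{2s}$ that agrees with $\theta$ outside $S_1$. Thus $x_W-\theta_W=\{(A^TA-I)\Delta\}_W$, and (D2) gives
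$$\|\theta_W\|\le2\|r\|,\qquad\|x_W-\theta_W\|\le2\delta\|r\|.\tag{12}$$

*Step 3: the estimate and its bias.* Condition on $y^{(1)}$ and $y^{(2)}$. Regarding $v_T$ as a vector on $S$, define
$$\hat\psi_T=v_T^T(A_S^TA_S)^{-1}A_S^Ty^{(3)} .$$
Its variance is at most 2, so it is within $C\sqrt{tL}$ of its mean, simultaneously in $T$. Its bias is
$$b_T=v_T^T(A_S^TA_S)^{-1}A_S^TA_W\theta_W .$$
Write $w_{hT}=A_h^TAv_T$. By (D2), $\|(A_S^TA_S)^{-1}-I\|\le2\delta$ and $\|A_S^TA_W\|\le\delta$. Together with (10), (12) and $sm^2L\le cn$, these give
$$\Big(b_T-\sum_{h\in W}w_{hT}^Tx_h\Big)^2\le36\,\delta^4\|r\|^2\le\frac{Cs^2\sqrt m\,L^2}{n}.$$

Let $I_T=\{h\notin S:\|w_{hT}\|\le2\omega_1\}$. For $h\notin S\cup I_T$ we have $\|w_{hT}\|\le2(\|w_{hT}\|-\omega_1)^2/\omega_1$. So (D3) with $q=1$, together with (11), gives
$$\sum_{h\notin S\cup I_T}|w_{hT}^Tx_h|\le\frac{CtmL}{\sqrt n}\le C\sqrt{tL}.$$
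For the remaining groups, use the Cauchy–Schwarz inequality and $|W|\le s$. We conclude that
$$(\hat\psi_T-v_T^T\theta)^2\le C\left(tL+\frac{s^2\sqrt m\,L^2}{n}+sE_T\right),\qquad E_T=\sum_{h\in I_T}(w_{hT}^Tx_h)^2.\tag{13}$$

*Step 4: estimating the margin.* Let $M_T$ be the matrix with rows $w_{hT}^TA_h^TQ$ for $h\in I_T$. It is observable, and $E_T=\|M_TA\theta\|^2$. Define
$$\hat E_T=\|M_Ty^{(3)}\|^2-\|M_T\|_F^2 .$$
We have $\|M_T\|\le2\omega_1\|A\|\le C\sqrt{mL/n}$, and the rank of $M_T$ is at most $G\le Dn/m$. Apply a normal tail bound to the cross term, and (9) to the quadratic term. Simultaneously in $T$,
$$|\hat E_T-E_T|\le C\|M_T\|\sqrt{E_TtL}+C\|M_T\|^2\left(\sqrt{GtL}+tL\right)\le\frac{E_T}2+e_0,$$
where $e_0=CL^2\sqrt{mt/n}$ and we used $t\le G$. Hence $E_T\le2(\hat E_T+e_0)\le3E_T+4e_0$. By (13), condition (7) holds for
$$\eta_T^2=C\left\{tL+\frac{s^2\sqrt m\,L^2}{n}+s(\hat E_T+e_0)_+\right\}.$$

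*Step 5: the total cost of pruning.* Let $T_1,\dots,T_q$ be the deleted sets, and let $V=(v_{T_1},\dots,v_{T_q})$. By (D3), (10) and (11),
$$\begin{aligned}\sum_{i=1}^qE_{T_i}&\le\sum_{h\notin S}\|x_h\|^2\|A_h^TAV\|^2\\&\le2\omega_q^2\|x\|^2+\frac{CqtmL}{n}\max_{h\notin S}\|x_h\|^2\\&\le C\left(\frac{s^2\sqrt m\,L}{nt}+\frac{sm^2L^2}{n}\right).\end{aligned}$$
Using $q\le2s/t$ and $sm^2L\le cn$, we obtain
$$\sum_{i=1}^q\eta_{T_i}^2\le C\left(sL+\frac{s^3\sqrt m\,L^2}{nt}+s^2L^2\sqrt{\frac m{nt}}\right).$$
Finally, $s^2\sqrt{m/(nt)}$ is the geometric mean of $sm$ and $s^3/(nt)$. Lemmas 4 and 6 therefore give $F\le k$ and
$$\|\tilde\theta-\theta\|^2\le CL^2\left(sm+\frac{s^3\sqrt m}{nt}\right).$$
Rescaling proves the theorem. ∎

*Remark 3.* Let $s\asymp n^a$, $m\asymp n^b$ and $k+1\asymp n^f$, where $b\ge0$, $a+2b<1$ and $0\le f<a$. For the designs of Theorem 8, the two bounds give
$$R_k(X,s)=\frac{\sigma^2sm}{n}\;n^{(2a-1-b/2-f)_++o(1)},$$
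and no design satisfying (3) has a smaller exponent. If $b<2/9$, the point $a=1/2+b/4$ lies inside this range. The critical sparsity for selection without false groups is then $n^{1/2}m^{1/4}$, up to logarithms.

## 4 Discussion

Under an orthogonal design, the posterior median removes the conflict between selection and estimation that Xu and Ghosh (2015) found for the group lasso. When $p\ge2n$ and the number of active groups is well above $n^{1/2}m^{1/4}$, no prior, penalty or design removes it. In the settings of Theorems 7 and 8, pruning the posterior median gives the best possible compromise, up to logarithms. Keeping the rate $\sigma^2sm/n$ there requires tolerating about $s^2/(n\sqrt m)$ false groups, and that many suffice.

These statements are uniform over $\Theta_s$ for the observed design. They do not contradict pointwise oracle properties, or selection consistency when all nonzero groups are large. The proof of Theorem 3 shows why: a strong group must be discarded when many undetectable groups could have produced the same data.

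Several questions remain. We have not matched the logarithmic factors. For growing $m$, we have not shown that the lower bound is attained when $p\gg n$ or $sm^2\log p\gg n$. The PPM needs $\sigma$ and the bound $s$, and it is not computationally efficient in general. It searches over sets of $k+1$ groups, and the version in Theorem 8 also uses best subset selection.

## Appendix A: Proof of Lemma 4

A group with a nonzero median has posterior inclusion probability at least $1/2$. These probabilities sum to at most $s$, which proves the first claim.

Let $\vartheta$ denote a posterior draw, and put $\Delta=\vartheta-\theta\in\Theta_{2s}$ and $\ell=\lambda/\sqrt n\in[n^{-1/2},1]$. On a model $S$ with $|S|\le s$, the unnormalized posterior density is
$$\binom G{|S|}^{-1}(c_m\ell^m)^{|S|}\exp\Big\{z^TA\Delta-\tfrac12\|A\Delta\|^2-\ell\sum_g(\|\vartheta_g\|-\|\theta_g\|)\Big\},$$
where $c_m^{-1}=\int_{\mathbb R^m}e^{-\|v\|}dv$. Since $|\log c_m|\le Cm\log(2m)$, the factor before the exponential lies between $e^{-CsmL}$ and $e^{CsmL}$.

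By (9) and a union bound, with probability at least $1-p^{-3}$ we have $\|P_Sz\|^2\le CsmL$ for all $|S|\le2s$. On this event $|z^TA\Delta|\le C\sqrt{smL}\,\|A\Delta\|$. The last term in the exponent is at most $\sqrt{2s}\|\Delta\|$ in absolute value. By (6), the density is therefore at most $\exp(CsmL-\kappa^2\|\Delta\|^2/4)$.

Since $\|A\Delta\|\le2\sqrt{2s}\|\Delta\|$, the density is at least $e^{-CsmL}$ on the unit ball around $\theta$ in the true model. This ball has volume at least $e^{-smL}$, and there are at most $(G+1)^s$ models. It follows that
$$E\left[e^{\kappa^2\|\Delta\|^2/8}\mid y\right]\le e^{CsmL}.$$
Jensen's inequality gives $E[\|\Delta\|^2\mid y]\le CsmL$.

For each coordinate $j$, the event $|\Delta_j|\ge|\hat\theta_j-\theta_j|$ has posterior probability at least $1/2$. Hence $(\hat\theta_j-\theta_j)^2\le2E[\Delta_j^2\mid y]$. Summing over $j$ completes the proof. ∎

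## Appendix B: Properties of Gaussian Designs

Let $N_1\ge N_2$ and $a>0$. The singular values of an $N_1\times N_2$ standard normal matrix lie within $\sqrt{N_2}+a$ of $\sqrt{N_1}$ with probability at least $1-2e^{-a^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). This gives (D1), say with constant $C_0$, and a union bound over sets gives (D2). Each fails with probability at most $p^{-3}$.

For (D3), fix the sets and $V$, and put $\mathcal T=T_1\cup\dots\cup T_q$. Condition on the groups outside $\mathcal T$, and suppose that $\|A_{\mathcal T^c}\|\le C_0$. The matrix $\Gamma=\sqrt nAV$ is an $n\times q$ standard normal matrix, independent of those groups. Define
$$f(\Gamma)=\Big\{\sum_{h\notin\mathcal T}\left(n^{-1/2}\|A_h^T\Gamma\|-\omega_q\right)_+^2\Big\}^{1/2}.$$
Each $\|A_h^T\Gamma\|$ is at most $C_0$ times the norm of an $m\times q$ standard normal matrix. The singular value bound thus gives $Ef^2\le1/n$ when $C_1$ is large. Moreover,
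$$|f(\Gamma)-f(\Gamma')|^2\le\frac1n\sum_{h\notin\mathcal T}\|A_h^T(\Gamma-\Gamma')\|_F^2\le\frac{C_0^2}n\|\Gamma-\Gamma'\|_F^2 .$$
By Gaussian concentration, for any $C'$ there is $C$ such that $f\le C\sqrt{qtmL/n}$ except with probability $e^{-C'qtmL}$.

There are at most $p^2$ pairs $(q,t)$, and at most $p^{qt}$ choices of the sets for each pair. Restricting each $v_i$ to a $1/p$-net of its unit sphere leaves at most $(3p)^{qtm}$ matrices $V$. For large $C'$, a union bound covers all these choices with failure probability at most $p^{-3}$.

Finally, under (D1), moving $V$ to the net changes $f$ by at most $C_0^2\sqrt q/p\le C\sqrt{qtmL/n}$. This proves (D3). ∎

## References

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* 38.

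Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* 43.

Chen, Z., Li, J., Tian, K. and Zhu, Y. (2026). Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Goeman, J. J. and Solari, A. (2011). Multiple testing for exploratory research. *Statist. Sci.* 26.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

Johnstone, I. M. and Silverman, B. W. (2004). Needles and straw in haystacks: empirical Bayes estimates of possibly sparse sequences. *Ann. Statist.* 32.

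Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* 142.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Lounici, K. (2008). Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. *Electron. J. Stat.* 2.

Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.* 39.

Ning, B., Jeong, S. and Ghosal, S. (2020). Bayesian linear regression for multivariate responses under group sparsity. *Bernoulli* 26.

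Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* 11.

Song, Q. and Cheng, G. (2018). Optimal false discovery control of minimax estimator. arXiv:1812.10013.

van de Geer, S., Bühlmann, P. and Zhou, S. (2011). The adaptive and the thresholded Lasso for potentially misspecified models (and a lower bound for the Lasso). *Electron. J. Stat.* 5.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55.

Xu, X. and Ghosh, M. (2015). Bayesian variable selection and estimation for group lasso. *Bayesian Anal.* 10, 909–936.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? *Biometrika* 92.

Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *J. R. Stat. Soc. B* 68.

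Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.
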